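\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vph}{\widehat{\bm{p}}}
\newcommand{\vpt}{\widetilde{\bm{p}}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mTh}{\widehat{\bm{T}}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mI}{\bm{I}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

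\title{Proving Consistency of Total Variation Regularization\\ via Exact Recovery on the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Total variation regularization} learns a classifier and a noise transition matrix by choosing, among the models that explain the noisy labels, one whose predictions lie farthest apart.
Zhang, Niu, and Sugiyama (2021) argued that it is consistent by analyzing a population problem and then appealing to two uniform laws of large numbers.
In this work, we give a proof that uses no population problem and no law of large numbers.
Concretely, the triangle inequality shows that every optimal solution is \emph{exactly} correct on a sample containing anchor points, and a short compactness argument extends this to unseen inputs.
Under the same assumptions, the conclusion is stronger: the transition matrix is recovered at a finite sample size, and the class-posterior converges almost surely at almost every input.
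\end{abstract}

\section{Introduction}
\label{sec:introduction}

How much probability theory is needed to show that label noise can be undone?
For the consistency theorem of \citet[Theorem~2]{zhang2021}, one fact is enough: an infinite i.i.d.~sequence almost surely visits any given set of positive probability.

\paragraph{Background.}

Under \emph{class-conditional noise} \citep{natarajan2013, patrini2017}, the noisy class-posterior is the image of the clean one under a stochastic matrix.
The two factors cannot be separated without further information, such as the presence of \emph{anchor points} \citep{liu2016}.
\citet{zhang2021} proposed to select the factorization with the largest pairwise total variation distance between predictions.

Their proof of consistency, the only one we know of, has three stages.
It compares the solutions of a population problem, approximates the population loss and regularizer uniformly by their empirical versions, and passes from the convergence of objectives to the convergence of constrained maximizers.
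The last two stages are only outlined, and they are delicate: the loss is unbounded, the invertible stochastic matrices do not form a compact set, and the true parameter need not be unique.

\paragraph{Methodology.}

We bypass these stages.
The empirical constraint says that a sum of nonnegative terms vanishes, so it gives an equation at every sample point.
Likewise, the optimal regularizer is at least the true one as a sum and at most the true one term by term, so it gives an equation for every pair.
The equations for pairs of anchor points determine the solution on the sample (Theorem~\ref{thm:rigidity}).
What remains is a question about noiseless \emph{interpolation}, in which the loss, the regularizer, and the transition matrix no longer appear (Lemma~\ref{lem:interpolation}).

\paragraph{Our contribution.}

We give an elementary and complete proof of the consistency theorem, in a strengthened form (Theorem~\ref{thm:consistency}).
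The whole proof consists of Section~\ref{ssec:rigidity} and Appendix~\ref{app:proof}, and uses no result of the original paper.

\section{Problem: Consistency under Class-Conditional Noise}
\label{sec:problem}

This section fixes the setting, which is that of \citet{zhang2021}.

\subsection{Noise Model}

Let $X \in \sX$ be an input with distribution $\mu$, and let $Y, \Yt \in \{1, \dots, K\}$ be its true and noisy labels, where $K \geq 2$.
Write $\Delta \subset \mathbb{R}^K$ for the probability simplex, $\ve_1, \dots, \ve_K$ for its vertices, and $\sT$ for the set of invertible row stochastic $K \times K$ matrices.
The conditional distributions $\vp(x), \vpt(x) \in \Delta$ of $Y$ and $\Yt$ given $X = x$ satisfy
\begin{equation}
\vpt(x) = \mT\T \vp(x)
\end{equation}
for an unknown $\mT \in \sT$.
This matrix is \emph{diagonally dominant}, meaning that $\mT_{ii} > \mT_{ij}$ for $j \neq i$.

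\begin{definition}[Anchor point]
The anchor points of class $i$ are the inputs $x$ with $\vp(x) = \ve_i$.
\end{definition}

\subsection{Estimator}

The model $\vph(x; W) \in \Delta$ is measurable in $x$, and its parameter $W$ ranges over a metric space $\sW$.
The original model is differentiable; we need only continuity in $W$ for each $x$.
It is well specified: $\vph(\cdot\,; W^*) = \vp$ holds $\mu$-a.e.\ for at least one $W^* \in \sW$.

Let $(X_n, \Yt_n)_{n \geq 1}$ be i.i.d.~copies of $(X, \Yt)$.
The expected Kullback--Leibler (KL) loss $L_0$ and the expected pairwise total variation $R$ have the empirical versions
\begin{align}
\label{eq:loss}
\Lt_0(W, \mTh) &= \frac1N \sum_{n \leq N} D_{\mathrm{KL}}\bigl(\vpt(X_n) \,\big\|\, \mTh\T \vph(X_n; W)\bigr),
\\
\Rt(W) &= \binom{N}{2}^{-1} \sum_{m < n \leq N} \frac12 \bigl\| \vph(X_m; W) - \vph(X_n; W) \bigr\|_1 .
\end{align}
The estimator is any solution of
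\begin{equation}
\label{eq:problem}
\max_{W, \mTh} \ \Rt(W) \quad \text{s.t.} \quad \Lt_0(W, \mTh) = 0 .
\end{equation}
Here $\mTh$ may range over all of $\sT$ or over its diagonally dominant members; we treat both cases.
Note that Eq.~\eqref{eq:problem} is an idealized problem, because $\Lt_0$, like $L_0$, involves $\vpt$.
Appendix~\ref{app:labels} covers the variant in which $L_0$ is estimated from the observed labels.

\section{Motivation}
\label{sec:motivation}

This section presents the two observations behind the proof, one about the sample and one about unseen inputs.

\subsection{Total Variation Rigidity}
\label{ssec:rigidity}

First, a linear map of the simplex into itself must bring some vertices closer together, unless it merely permutes them.
No other pair of points can make up for the loss.

\begin{theorem}[Rigidity]
\label{thm:rigidity}
Let $\vp_1, \dots, \vp_N \in \Delta$ include $\ve_1, \dots, \ve_K$.
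Let $\mU$ be a real $K \times K$ matrix such that $\mU\T \vp_n \in \Delta$ for all $n$ and
\begin{equation}
\label{eq:spread}
\sum_{m < n} \| \mU\T (\vp_m - \vp_n) \|_1 \geq \sum_{m < n} \| \vp_m - \vp_n \|_1 .
\end{equation}
Then $\mU$ is a permutation matrix.
\end{theorem}

\begin{proof}
The vectors $\vu_i = \mU\T \ve_i$ lie in $\Delta$, so for every $\vv \in \mathbb{R}^K$,
\begin{equation}
\label{eq:triangle}
\textstyle
\| \mU\T \vv \|_1 = \| \sum_i v_i \vu_i \|_1 \leq \sum_i |v_i| = \| \vv \|_1 .
\end{equation}
Hence Eq.~\eqref{eq:spread} holds with equality term by term.
In particular, $\| \vu_i - \vu_j \|_1 = \| \ve_i - \ve_j \|_1 = 2$ for $i \neq j$, so the probability vectors $\vu_i$ have disjoint supports.
But $K$ disjoint nonempty subsets of $\{1, \dots, K\}$ are singletons.
Thus the $\vu_i$ are distinct vertices of $\Delta$.
\end{proof}

\subsection{Interpolation as Elimination}

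Next, suppose that the fitted predictor agrees with $\vp$ on the sample.
If a parameter makes an error at some sample point, then so do all nearby parameters.
That single point eliminates a whole neighborhood, and does so for every larger sample.
We therefore never need to know \emph{how often} an error occurs in the sample, only that it occurs \emph{once}.
Since countably many neighborhoods suffice to describe a compact parameter space, no uniform estimate is needed either.

\section{Main Result}
\label{sec:result}

We now state the theorem and relate it to the original one.

\subsection{Exact Recovery and Consistency}

\begin{theorem}[Consistency]
\label{thm:consistency}
In the setting of Section~\ref{sec:problem}, let $\sW$ be compact.
There is a $\mu$-null set $Z \subset \sX$ such that the following holds with probability one.
Suppose that $X_1, \dots, X_{N_0}$ include an anchor point of every class, and for each $N \geq N_0$ let $(W_N, \mTh_N)$ be any optimal solution of Eq.~\eqref{eq:problem}.
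Then there are permutation matrices $\mP_N$ such that
\begin{enumerate}
\item[(i)] $\mP_N \mTh_N = \mT$ for every $N \geq N_0$;
\item[(ii)] $\mP_N \vph(x; W_N) \to \vp(x)$ as $N \to \infty$, for every $x \notin Z$;
\item[(iii)] $\mP_N = \mI$ whenever $\mTh_N$ is diagonally dominant.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.
In brief, we apply Theorem~\ref{thm:rigidity} to $\mT \mTh_N^{-1}$ and then eliminate neighborhoods as described above.

\subsection{Relation to the Original Statement}

\paragraph{Mode of convergence.}

For diagonally dominant estimates, Theorem~\ref{thm:consistency} gives $\mTh_N = \mT$ and, for almost every $x$, almost sure convergence of $\vph(x; W_N)$ to $\vp(x)$.
This implies the consistency of $\mTh_N$ and the convergence in distribution asserted by \citet{zhang2021}.

\paragraph{Class names.}

The original statement leaves the order of the classes implicit, but some convention is necessary.
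If $\mTh$ is unrestricted and the model can represent $\mP\T \vp$ for a permutation matrix $\mP$, then $(\mP\T \vp, \mP\T \mT)$ has the same loss and regularizer as $(\vp, \mT)$.
No knowledge of the truth is needed to undo this ambiguity: by (i), $\mP_N$ moves each row of $\mTh_N$ to the position indexed by its largest entry.

\section{Related Work}
\label{sec:related}

The closest work is \citet{zhang2021}, to whom the estimator and the consistency statement are due.
We also take from them the ideas that anchor points make the change of basis stochastic and that stochastic matrices contract total variation, which is Eq.~\eqref{eq:triangle}.
Our departure is to use the \emph{equality case} of the contraction directly on the sample.
Table~\ref{tab:comparison} shows what this saves.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients} of the two proofs.}
\label{tab:comparison}
\begin{tabular}{lll}
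\toprule
& \citet{zhang2021} & This work \\
\midrule
Population problem & analyzed first & not used \\
KL loss & uniform law of large numbers & each term vanishes \\
Regularizer & uniform law for averages over pairs & termwise comparison \\
Transition matrix & limit of constrained maximizers & exact identity \\
Class-posterior & limit of constrained maximizers & elimination of neighborhoods \\
Uniqueness of $W^*$ & assumed in the proof & not used \\
\bottomrule
\end{tabular}
\end{table}

Both of our tools have classical roots.
It is well known that a square stochastic matrix preserving the $\ell_1$ norm is a permutation matrix.
Comparing two exact factorizations through an invertible matrix, which optimality forces to be a permutation, is standard in nonnegative matrix factorization \citep{fu2018}.
\citet{li2021} brought the volume criterion of that literature to label noise, under a condition weaker than the existence of anchor points.
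Lemma~\ref{lem:interpolation} is a noiseless form of the neighborhood argument of \citet{wald1949}.
Its device of discarding countably many null sets and visiting the remaining sets is familiar from \citet{cover1967}.

For two classes, \citet{blanchard2016} had already characterized the denoised class-conditional distributions as those with maximal total variation distance.
More recently, \citet{dejuan2026} obtained finite-sample error bounds from noisy labels for an estimator based on selective classification.
These results concern other estimators and do not yield Theorem~\ref{thm:consistency}.

\section{Example}
\label{sec:example}

The following example shows that uniform convergence of the loss can fail under the hypotheses of the theorem, so there is good reason to avoid it.

\paragraph{Setting.}

Let $K = 2$, $\mT = \mI$, and $\sW = [0, 1]$.
Let $X$ be uniform on $(0, 2)$, with $\vp(x) = \ve_1$ for $x \leq 1$ and $\vp(x) = \ve_2$ for $x > 1$.
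Take a smooth $\phi: [0, \infty) \to [0, 1]$ equal to $0$ on $[0, 1]$ and to $1$ on $[2, \infty)$, and put
\begin{equation*}
\vph(x; W) = \bigl(1 - \phi(W / x)\bigr)\, \vp(x) + \phi(W / x)\, \ve_2 .
\end{equation*}
This model is smooth in $W$, and $W^* = 0$.

\paragraph{Results.}

Once the sample contains both classes, $W_N = \min_{n \leq N} X_n$ reproduces $\vp$ on the sample, and $(W_N, \mI)$ is optimal.
Yet it predicts $\ve_2$ on $(0, W_N / 2]$.
Hence $\Lt_0(W_N, \mI) = 0$ and $L_0(W_N, \mI) = \infty$ for all large $N$.
So neither the uniform convergence in Lemma~3 of \citet{zhang2021} nor their subsequent claim $\mathbb{P}[L_0(W_N, \mTh_N) = 0] \to 1$ holds here.
Their theorem is unaffected: $\vph(x; W_N) = \vp(x)$ as soon as $W_N \leq x$.

\section{Conclusion}

We have reduced the consistency of total variation regularization to the equality case of a triangle inequality and an elementary fact about interpolation.
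The proof also separates the roles of the assumptions.
Anchor points determine the transition matrix, diagonal dominance names the classes, and compactness is needed only to predict outside the sample.

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2016)]{blanchard2016}
G.~Blanchard, M.~Flaska, G.~Handy, S.~Pozzi, and C.~Scott.
Classification with asymmetric label noise: Consistency and maximal denoising.
\emph{Electronic Journal of Statistics}, 10(2), 2016. arXiv:1303.1208.

\bibitem[Cover and Hart(1967)]{cover1967}
T.~Cover and P.~Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13(1):21--27, 1967.

\bibitem[de~Juan et~al.(2026)]{dejuan2026}
X.~de~Juan, S.~Mazuelas, Y.~Zhu, and C.~Scott.
Estimation of the label-noise transition matrix with performance guarantees via selective classification.
arXiv:2609.39829, 2026.

\bibitem[Fu et~al.(2018)]{fu2018}
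X.~Fu, K.~Huang, and N.~D. Sidiropoulos.
On identifiability of nonnegative matrix factorization.
\emph{IEEE Signal Processing Letters}, 25(3), 2018. arXiv:1709.00614.

\bibitem[Li et~al.(2021)]{li2021}
X.~Li, T.~Liu, B.~Han, G.~Niu, and M.~Sugiyama.
Provably end-to-end label-noise learning without anchor points.
In \emph{ICML}, 2021. arXiv:2102.02400.

\bibitem[Liu and Tao(2016)]{liu2016}
T.~Liu and D.~Tao.
Classification with noisy labels by importance reweighting.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 38(3):447--461, 2016.

\bibitem[Natarajan et~al.(2013)]{natarajan2013}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari.
Learning with noisy labels.
In \emph{NeurIPS}, 2013.

\bibitem[Patrini et~al.(2017)]{patrini2017}
G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu.
Making deep neural networks robust to label noise: A loss correction approach.
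In \emph{CVPR}, 2017.

\bibitem[Serfling(1980)]{serfling1980}
R.~J. Serfling.
\emph{Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem[Wald(1949)]{wald1949}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Y.~Zhang, G.~Niu, and M.~Sugiyama.
Learning noise transition matrix from only noisy labels via total variation regularization.
In \emph{ICML}, PMLR 139:12501--12512, 2021. arXiv:2102.02414.

\end{thebibliography}

\appendix

\section{Proof}
\label{app:proof}

Besides Theorem~\ref{thm:rigidity}, the proof of Theorem~\ref{thm:consistency} needs one lemma.

\begin{lemma}[Interpolation]
\label{lem:interpolation}
Let $\Theta$ be a compact metric space, and let $\ell(x, \theta) \geq 0$ be measurable in $x \in \sX$ and continuous in $\theta \in \Theta$.
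There is a $\mu$-null set $Z$ such that, with probability one, every sequence $(\theta_N)_{N \geq N_0}$ with $\ell(X_n, \theta_N) = 0$ for all $n \leq N$ satisfies $\ell(x, \theta_N) \to 0$ for all $x \notin Z$.
\end{lemma}

\begin{proof}
For each $B$ in a countable base of open sets of $\Theta$, let
\begin{equation*}
A_B = \Bigl\{ x : \inf_{\theta \in B} \ell(x, \theta) > 0 \Bigr\} .
\end{equation*}
This set is measurable, since the infimum can be taken over a countable dense subset of $B$.
Let $Z$ be the union of those $A_B$ that are null.
With probability one, every non-null $A_B$ contains some $X_n$, and then $\theta_N \notin B$ for all $N \geq n$.

Suppose that $\ell(x, \theta_N) \not\to 0$.
By compactness and continuity, $(\theta_N)$ has a limit point $\theta$ with $\ell(x, \theta) > 0$, and $x \in A_B$ for some basic neighborhood $B$ of $\theta$.
Since $\theta_N \in B$ infinitely often, $A_B$ is null.
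Thus $x \in Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
With probability one, $\vph(X_n; W^*) = \vp(X_n)$ for all $n$.
Then $(W^*, \mT)$ is feasible, so $\Rt(W_N) \geq \Rt(W^*)$.
Fix $N \geq N_0$ and \emph{define} $\mP_N = \mT \mTh_N^{-1}$.
The KL divergence is nonnegative and vanishes only between equal distributions, so the constraint gives $\mTh_N\T \vph(X_n; W_N) = \mT\T \vp(X_n)$, that is,
\begin{equation}
\label{eq:sample}
\vph(X_n; W_N) = \mP_N\T \vp(X_n) \qquad (n \leq N) .
\end{equation}
The inequality $\Rt(W_N) \geq \Rt(W^*)$ is now Eq.~\eqref{eq:spread} with $\vp_n = \vp(X_n)$ and $\mU = \mP_N$.
By Theorem~\ref{thm:rigidity}, $\mP_N$ is a permutation matrix, which proves (i).\footnote{%
Applied to an arbitrary feasible pair, Eqs.~\eqref{eq:sample} and~\eqref{eq:triangle} show that $(W^*, \mT)$ is itself optimal. In particular, optimal solutions exist.}

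Next, Eq.~\eqref{eq:sample} can be written as $\mP_N \vph(X_n; W_N) = \vp(X_n)$ for $n \leq N$.
Let $\Pi$ be the finite set of permutation matrices.
Lemma~\ref{lem:interpolation} with $\Theta = \sW \times \Pi$ and $\ell(x, (W, \mP)) = \| \mP \vph(x; W) - \vp(x) \|_1$ gives (ii).

Finally, if $\mTh_N$ is diagonally dominant and its row $j$ equals row $i$ of $\mT$, then the unique largest entry of this row is in column $j$ and in column $i$.
Hence $i = j$, which proves (iii).
\end{proof}

\section{Beyond the Exact Constraint}
\label{app:labels}

This appendix is not needed for Theorem~\ref{thm:consistency}.
It shows that consistency also holds if $L_0$ is estimated from the observed labels, by the excess cross-entropy
\begin{equation*}
\Lt_1(W, \mS) = -\frac1N \sum_{n \leq N} \log r_{W, \mS}(X_n, \Yt_n),
\qquad
r_{W, \mS}(x, y) = \frac{(\mS\T \vph(x; W))_y}{\vpt(x)_y} .
\end{equation*}
The labels now add sampling error, so we combine the rigidity argument with the classical method of \citet{wald1949}.

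We assume that the anchor points of each class have positive probability; otherwise, the anchor hypothesis of Theorem~\ref{thm:consistency} almost surely fails.
We also name the classes so that $\tr \mTh_N \geq \tr(\mP \mTh_N)$ for all $\mP \in \Pi$.
This is automatic for diagonally dominant estimates.
In general it is achieved by relabeling, which replaces $\sW$ by $\sW \times \Pi$.

\begin{proposition}
\label{prop:labels}
Let $\sW$ be compact.
There is a $\mu$-null set $Z$ such that, with probability one, every sequence $(W_N, \mTh_N)$ named as above and satisfying
\begin{equation*}
\Lt_1(W_N, \mTh_N) \leq o(1), \qquad \Rt(W_N) \geq \Rt(W^*) - o(1)
\end{equation*}
has $\mTh_N \to \mT$ and $\vph(x; W_N) \to \vp(x)$ for all $x \notin Z$.
\end{proposition}

Since $\Lt_1(W^*, \mT) = 0$ almost surely, this covers the solutions of Eq.~\eqref{eq:problem} with the constraint replaced by $\Lt_1 = 0$, or by $\Lt_1 \leq \varepsilon_N$ with $0 \leq \varepsilon_N \to 0$.

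\begin{proof}
Let $\Theta$ be the product of $\sW$ and the compact set of all row stochastic matrices.
Let $h(\cdot, \theta) \geq 0$ be measurable, continuous in $\theta \in \Theta$, and bounded by a fixed integrable function.
Almost surely, whenever $\theta_N \to \theta$ along a subsequence, the upper limit of the sample mean of $h(\cdot, \theta_N)$ along it is at most $\E\, h(\cdot, \theta)$.
Indeed, apply the strong law to $\sup_{\theta' \in B} h(\cdot, \theta')$ for all $B$ in a countable base, and then shrink $B$ to $\theta$ using dominated convergence.
The same holds for means over pairs by Hoeffding's strong law: the mean of an integrable symmetric kernel over all pairs in an i.i.d.~sample converges almost surely to its expectation \citep[Section~5.4]{serfling1980}.

Let $(W, \mS)$ be a limit point of $(W_N, \mTh_N)$, and put $\vq(x) = \mS\T \vph(x; W)$.
The preceding fact for pairs, together with $\Rt(W^*) \to R(W^*)$, gives $R(W) \geq R(W^*)$.
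The fact also applies to $\sqrt{r} \leq \vpt(x)_y^{-1/2}$, since this bound has mean at most $K$.
As $-\log r \geq 2(1 - \sqrt{r})$, the hypothesis on $\Lt_1$ yields
\begin{equation*}
1 \leq \E \sqrt{r_{W, \mS}(X, \Yt)}
= 1 - \frac12\, \E \sum_y \Bigl( \sqrt{\vpt(X)_y} - \sqrt{\vq(X)_y} \Bigr)^2 .
\end{equation*}
Thus $\mS\T \vph(\cdot\,; W) = \mT\T \vp$ a.e.
Evaluating at anchor points shows that the row space of $\mS$ contains the rows of $\mT$, so $\mS$ is invertible.
Hence $\vph(\cdot\,; W) = \mU\T \vp$ a.e.\ with $\mU = \mT \mS^{-1}$, and the rows of $\mU$ lie in $\Delta$.

By Eq.~\eqref{eq:triangle} and $R(W) \geq R(W^*)$, the map $\mU\T$ preserves $\| \vp(x) - \vp(x') \|_1$ for almost every pair $(x, x')$, and therefore preserves every $\| \ve_i - \ve_j \|_1$.
Theorem~\ref{thm:rigidity}, applied to the vertices, shows that $\mU \in \Pi$.
The naming convention gives $\tr(\mU\T \mT) = \tr \mS \geq \tr(\mU \mS) = \tr \mT$, which forces $\mU = \mI$ by diagonal dominance.

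Every limit point therefore lies in $\sW^* \times \{\mT\}$, where $\sW^* = \{ W : \vph(\cdot\,; W) = \vp \text{ a.e.} \}$.
Let $Z$ be the union of the null sets $\{ x : \vph(x; W) \neq \vp(x) \}$ over a countable dense subset of $\sW^*$.
By continuity, $\vph(x; W) = \vp(x)$ for all $W \in \sW^*$ and $x \notin Z$.
Both limits now follow from the compactness of $\Theta$.
\end{proof}

\end{document}
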